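\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tS}{\mathsf{t}}
\newcommand{\tW}{\mathsf{W}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\ARE}{\operatorname{ARE}}
\newcommand{\Var}{\operatorname{Var}}

\title{Efficiency of rank tests in the Westfall--Young permutation procedure for multiple testing under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Westfall--Young method adapts its threshold to the dependence among the test statistics, and this dependence changes when the data are replaced by ranks. We determine the effect on the classical efficiency bounds for rank tests relative to the $t$-test. Under every Gaussian copula, and for any number of hypotheses, the normal scores test remains at least as efficient as the $t$-test. The Hodges--Lehmann bound $0.864$ for the Wilcoxon test fails; for a common marginal distribution its sharp replacement is $9/(5\sqrt5)\approx0.805$. We also find the exact worst cases under arbitrary dependence and under block-dependence, where both classical bounds fail.
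\end{abstract}

\section{Introduction}

We consider a two-sample experiment in which $m$ dependent variables are tested for a shift in location, with control of the family-wise error rate. The permutation method of Westfall and Young \cite{WY} learns the multiplicity correction from the data. Meinshausen, Maathuis and B\"uhlmann \cite{MMB} showed that, under block-independence and sparsity, it does asymptotically as well as an oracle that knows the joint distribution of the null $p$-values. Their oracle is defined once the individual test has been chosen, and they leave that choice aside. Their leading example is the Wilcoxon test.

For a single hypothesis, the case for rank tests rests on two guarantees. Whatever the error distribution, the Pitman efficiency relative to the $t$-test is at least $108/125=0.864$ for the Wilcoxon test (Hodges and Lehmann \cite{HL}), and at least $1$ for the normal scores test (Chernoff and Savage \cite{CS}). Both guarantees carry over to the Bonferroni correction, which treats all tests alike. The Westfall--Young method does not treat them alike. Ranking changes the dependence among the statistics, so each test has its own oracle. A test that is better for one hypothesis may have to pay a larger multiplicity correction.

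In this paper we find out what becomes of the two guarantees. Under a Gaussian copula, the Chernoff--Savage bound survives for every correlation matrix and all marginal distributions. The Hodges--Lehmann bound does not, but it has a replacement that is free of the dimension. The sharp constant is $9/(5\sqrt5)\approx0.805$ if the margins have a common shape and $18\sqrt3\,\pi/125\approx0.784$ in general. If the copula is arbitrary and the common marginal density is $f$, the worst-case efficiency of the Wilcoxon test is exactly $(\int f^2/\sup f)^2$. Under the block structure of \cite{MMB}, the two classical constants are multiplied by exactly $2/3$.

These results bear on the choice of test in practice. If the variables can be made jointly normal by monotone transformations, then normal scores never cost anything asymptotically, and Wilcoxon scores cost at most $28\%$ more observations than the $t$-test. Without an assumption on the dependence, no rank test of the usual kind is uniformly better than the $t$-test, even if the margins are known.

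\subsection{Related work}

Multivariate efficiency bounds have mostly concerned a single global hypothesis and a quadratic statistic. Bickel \cite{Bickel} compared componentwise Wilcoxon statistics with Hotelling's $T^2$. For normal data the least efficiency there is $\sqrt3/2$ in dimension two and zero in higher dimensions. We will meet $\sqrt3/2$ again, as a bound for normal data in all dimensions. Hallin and Paindaveine \cite{HP1,HP2} obtained Chernoff--Savage and Hodges--Lehmann bounds for elliptical distributions. In these problems the competing statistics have the same limiting null distribution, so the critical value cancels from the efficiency. We know of no earlier bounds for the Westfall--Young method, where it does not cancel. For a given statistic, Gaussian approximations of the maximum are developed by Chernozhukov et al.\ \cite{CCKK1,CCKK2}, and Koning \cite{Koning} studies how the power depends on the permutation group.

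Among all transformations of a bivariate normal pair, linear ones have the largest absolute correlation (Lancaster \cite{Lancaster}). This does not order the thresholds, since two-sided Gaussian probabilities are not monotone in the individual correlations; see \v Sid\'ak \cite{Sidak} and Royen \cite{Royen2} for monotonicity under further conditions. We use instead the reduction from even log-concave functions to Gaussian functions by a rotation argument. It is due to Nakamura and Tsuji \cite{NT}, was used by Milman \cite{Milman} to reprove Royen's correlation inequality \cite{Royen1}, and is developed further in \cite{MNT}. Lemma \ref{lem:had} is an application of this method. We prove it for completeness and claim no novelty for it.

\section{Single-step procedures and their relative efficiency}

We first describe the tests and their critical values, and then define efficiency.

\subsection{Preliminaries and notation}

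Let $n$ be even, and let $y^{(1)},\dots,y^{(n)}\in\{-1,1\}$ be deterministic labels with sum zero. We observe
\[
X^{(i)}=y^{(i)}\Delta+Z^{(i)},\qquad i=1,\dots,n,
\]
where $\Delta\in\R^m$ and the $Z^{(i)}$ are independent copies of $Z=(Z_1,\dots,Z_m)$. The hypotheses are $H_j:\Delta_j=0$, with two-sided alternatives. Write $F_j$ for the distribution function of $Z_j$, and $\Phi,\varphi$ for the standard normal distribution function and density. The following condition is assumed throughout.

\begin{itemize}
\item[(M)] Each $Z_j$ has mean zero and finite variance $\sigma_j^2$. Its density $f_j$ is absolutely continuous, has finite Fisher information and is positive on $\{0<F_j<1\}$.
\end{itemize}

A \emph{score function} is a continuously differentiable $J:(0,1)\to\R$ with $J'>0$, $J(1-u)=-J(u)$ and $\int J^2=1$. The Wilcoxon test $\tW$ has $J(u)=\sqrt3(2u-1)$, and the normal scores test $\tN$ has $J=\Phi^{-1}$. By a \emph{test} we mean either the rank test with some score function or the $t$-test $\tS$. Its statistics are
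\[
T_j=n^{-1/2}\sum_{i=1}^n y^{(i)}s_{ij},\qquad j=1,\dots,m.
\]
For a rank test, $s_{ij}$ is $J\{R_{ij}/(n+1)\}$, with $R_{ij}$ the rank of $X_j^{(i)}$ within variable $j$. For the $t$-test, it is $X_j^{(i)}$. In both cases we center and scale so that $\sum_is_{ij}=0$ and $\sum_is_{ij}^2=n$.

Put $\psi_j^{\ta}=J\circ F_j$ for a rank test $\ta$, and $\psi_j^{\tS}(z)=z/\sigma_j$. The \emph{efficacy} and the \emph{correlation matrix} of a test $\ta$ are
\[
e_j^{\ta}=E(\psi_j^{\ta})'(Z_j),\qquad
\Sigma^{\ta}_{jl}=E\{\psi_j^{\ta}(Z_j)\psi_l^{\ta}(Z_l)\}.
\]
Thus $e_j^{\tS}=1/\sigma_j$ and $e_j^{\tW}=\sqrt{12}\int f_j^2$. The classical bounds \cite{HL,CS} read
\begin{equation}\label{eq:classical}
(e_j^{\tW}/e_j^{\tS})^2\ge108/125,\qquad (e_j^{\tN}/e_j^{\tS})^2\ge1.
\end{equation}
Equality holds in the second if and only if $f_j$ is normal. Equality holds in the first for the density $\frac34(1-z^2)_+$, and is approached within (M) by convolving this density with a narrow normal one.

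\subsection{Oracle and Westfall--Young critical values}

The exact rank $p$-values and the Student $p$-values are decreasing functions of $|T_j|$, the same function for all $j$. We can therefore work on the scale of the statistics. Let $P^*$ refer to a uniformly random permutation of the labels, with the data held fixed. The single-step Westfall--Young method at level $\alpha$ rejects $H_j$ if $|T_j|$ exceeds
\[
\hat q=\min\Bigl\{x:P^*\Bigl(\max_{j\le m}|T_j|>x\Bigr)\le\alpha\Bigr\}.
\]
The oracle of \cite{MMB} uses instead the true $(1-\alpha)$-quantile of $\max_{j\in I}|T_j|$, where $I$ indexes the true null hypotheses.

For a correlation matrix $\Sigma$, let $q(\Sigma)$ be the $(1-\alpha)$-quantile of $\|U\|_\infty=\max_j|U_j|$, where $U\sim N(0,\Sigma)$. The following limit is standard.

\begin{proposition}\label{prop:limit}
Fix $m$, the distribution of $Z$, the set $I$ and a test $\ta$. If $n\to\infty$ and $\sqrt n\,\Delta\to\theta$, then $\hat q\to q(\Sigma^{\ta})$ in probability and $T_j\to N(e_j^{\ta}\theta_j,1)$ in distribution. If $I$ is not empty, the oracle critical value tends to $q(\Sigma_I^{\ta})$, where $\Sigma_I^{\ta}$ is the submatrix indexed by $I$.
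\end{proposition}

\subsection{Relative efficiency}

Fix a level $\alpha\in(0,1/2]$ and a power $\beta\in[1/2,1)$, and put $z_\beta=\Phi^{-1}(\beta)\ge0$. As usual in sample size calculations, power for $H_j$ means the probability of rejecting $H_j$ with $T_j$ of the same sign as $\Delta_j$.

Let $\Delta=\theta/\sqrt\nu$ with $\theta_j\ne0$, and let $n\sim\lambda\nu$ as $\nu\to\infty$. By Proposition \ref{prop:limit}, the power of the Westfall--Young method tends to $\Phi\{e_j^{\ta}|\theta_j|\sqrt\lambda-q(\Sigma^{\ta})\}$. Setting this equal to $\beta$ and solving for $\lambda$, we find the limiting ratio of the sample size needed with test $\tb$ to that needed with test $\ta$:
\begin{equation}\label{eq:are}
\ARE_j(\ta,\tb)=\biggl(\frac{e_j^{\ta}}{e_j^{\tb}}\biggr)^2D(\ta,\tb),\qquad
D(\ta,\tb)=\biggl\{\frac{q(\Sigma^{\tb})+z_\beta}{q(\Sigma^{\ta})+z_\beta}\biggr\}^2.
\end{equation}
The first factor is the classical Pitman efficiency. We call $D$ the \emph{dependence factor}. It depends on $m$, $\alpha$ and $\beta$, but the constants in our theorems do not.

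\section{Efficiency bounds for Westfall--Young}

\subsection{Assumptions}

We use three assumptions, in different combinations.
\begin{itemize}
\item[(G)] Gaussian copula: the variables $\xi_j=\Phi^{-1}\{F_j(Z_j)\}$ are jointly normal. Their correlation matrix $\Sigma=(\rho_{jl})$ is arbitrary and may be singular.
\item[(C)] Common shape: the variables $Z_j/\sigma_j$ all have the same distribution.
\item[(B)] Block structure: as $m\to\infty$, the coordinates of $Z$ form $B_m$ independent blocks, the largest of which has size $o(\sqrt{B_m})$. The margins may change with $m$.
\end{itemize}
Assumption (G) covers the Toeplitz and block models simulated in \cite{MMB}, and monotone transformations of them such as log-normal errors. Assumption (B) corresponds to (A1) and (A3) of \cite{MMB}.

\subsection{Main results}

We begin with the normal scores test. All proofs are in Section \ref{sec:proofs}.

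\begin{theorem}\label{th:CS}
Assume \textup{(G)}. Then $q(\Sigma^{\tN})\le q(\Sigma^{\ta})$ for every test $\ta$. In particular, for all $m$ and $j$,
\[
\ARE_j(\tN,\tS)\ge1,
\]
with strict inequality if $Z_j$ is not normal.
\end{theorem}

Under a Gaussian copula, the normal scores test thus beats the $t$-test in both factors of (\ref{eq:are}). The Wilcoxon test can lose in both, but only by a bounded amount.

\begin{theorem}\label{th:HL}
The infimum of $\ARE_j(\tW,\tS)$ over all $m$ and all distributions satisfying \textup{(G)} is
\begin{itemize}
\item[\textup{(i)}] $\sqrt3/2\approx0.866$, if the margins are required to be normal;
\item[\textup{(ii)}] $9/(5\sqrt5)\approx0.805$, if the margins are required to satisfy \textup{(C)};
\item[\textup{(iii)}] $18\sqrt3\,\pi/125\approx0.784$, if the margins are unrestricted.
\end{itemize}
\end{theorem}

The constants in (i) and (iii) are the classical values $3/\pi$ and $108/125$, multiplied by the smallest possible dependence factor $\pi/(2\sqrt3)$. Part (ii) is the direct analogue of the Hodges--Lehmann theorem, and it is more delicate because one density governs both factors. The least favorable distribution is no longer the parabolic one. It is that of
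\begin{equation}\label{eq:lf}
\Phi(\xi/\sqrt3)-1/2,\qquad \xi\sim N(0,1).
\end{equation}

\subsection{Arbitrary dependence}

We now drop (G). When all margins are equal we omit the index $j$.

\begin{theorem}\label{th:any}
Let $\ta$ be a rank test and $\tb$ any test. Fix a distribution function $F$, with density $f$, that satisfies \textup{(M)}. Over all $m$ and all distributions of $Z$ whose margins equal $F$,
\begin{equation}\label{eq:any}
\inf\ARE(\ta,\tb)=\biggl(\frac{e^{\ta}}{e^{\tb}}\biggr)^2
\inf_{z:\,0<F(z)<1}\biggl\{\frac{(\psi^{\tb})'(z)}{(\psi^{\ta})'(z)}\biggr\}^2.
\end{equation}
This is less than $1$ unless $\psi^{\ta}=\psi^{\tb}$ on $\{0<F<1\}$. In particular,
\[
\inf\ARE(\tW,\tS)=\biggl(\frac{\int f^2}{\sup f}\biggr)^2.
\]
\end{theorem}

So none of the tests improves uniformly on another, not even the one that is locally most powerful for $f$. For normal, logistic and Laplace margins, the classical efficiencies of the Wilcoxon test are $3/\pi$, $\pi^2/9$ and $3/2$. The worst cases under dependence are $1/2$, $4/9$ and $1/4$, in the opposite order.

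The value $1/4$ is the minimum over log-concave $f$: the function $f\circ F^{-1}$ is then concave, so its integral $\int f^2$ is at least half its maximum. Over all $f$ the infimum is zero, as the mixtures $(1-\varepsilon)N(0,1)+\varepsilon N(0,\varepsilon^4)$ show. For the normal scores test against the $t$-test, (\ref{eq:any}) is zero whenever $f$ has bounded support, since $(\psi^{\tN})'$ is then unbounded.

The extremal examples for Theorem \ref{th:any} have many hypotheses. Two are enough to break the Chernoff--Savage bound.

\begin{proposition}\label{prop:two}
Let $(\xi_1,\xi_2)$ have standard normal margins and correlation $r$, with $0<|r|<1$. Suppose that
\[
\chi(x)=E(\xi_1\mid\xi_2=x)+E(\xi_2\mid\xi_1=x)-2rx
\]
is not zero almost everywhere. Then there is a distribution of $(Z_1,Z_2)$, with equal margins and the copula of $(\xi_1,\xi_2)$, for which $\ARE(\tN,\tS)<1$.
\end{proposition}

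For example, the copula density $1+\vartheta(1-2u)(1-2v)$, $0<|\vartheta|\le1$, has $r=\vartheta/\pi$ and bounded regression functions. Hence the conclusion of Theorem \ref{th:CS} fails for copulas arbitrarily close to independence.

\subsection{Block-dependence}

Under (B), the dependence inside blocks is arbitrary, but the large number of blocks limits the loss.

\begin{theorem}\label{th:block}
Assume \textup{(B)}. Then
\[
\liminf_{m\to\infty}\ARE_1(\tN,\tS)\ge\frac23,\qquad
\liminf_{m\to\infty}\ARE_1(\tW,\tS)\ge\frac{72}{125}=0.576.
\]
Each bound is attained by some sequence of distributions satisfying \textup{(B)}.
\end{theorem}

\section{Numerical illustration}

Consider the Gaussian copula with all correlations equal to $\rho\in[0,1)$. The Wilcoxon statistics have Spearman's correlation
\[
K(\rho)=\frac6\pi\arcsin\frac\rho2.
\]
We show in Section \ref{sec:proofHL} that, as $m\to\infty$, $\ARE(\tW,\tS)$ tends to
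\begin{equation}\label{eq:curves}
\frac3\pi\,\frac{1-\rho}{1-K(\rho)}\qquad\text{and}\qquad
\frac{54}{5\pi}\,\frac{\arcsin(1/4)-\arcsin(\rho/4)}{1-K(\rho)}
\end{equation}
for normal margins and for the margins (\ref{eq:lf}), respectively. These formulas give the following values.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\rho$ & $0$ & $0.6$ & $0.75$ & $0.9$ & $\to1$\\
\hline
Normal margins & 0.955 & 0.914 & 0.898 & 0.880 & 0.866\\
Margins (\ref{eq:lf}) & 0.869 & 0.840 & 0.828 & 0.815 & 0.805\\
\hline
\end{tabular}
\end{center}
The second row is below $0.864$ already at moderate correlation. Critical values grow only like $\sqrt{\log m}$, so these limits are approached slowly in $m$.

\section{Discussion}

An oracle property for a fixed test does not tell us which test to use, because the oracle changes with the test. We have found the exact worst-case effect of this change on the two classical guarantees. It is absent or small under a Gaussian copula, a factor $2/3$ under block-dependence, and unbounded in general.

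The lower bounds in Theorems \ref{th:CS}--\ref{th:any} come from comparisons of critical values that hold for every subset of the hypotheses. They therefore hold for the oracle procedures as well, with no sparsity assumption.

Our notion of efficiency is Pitman's. The sample size tends to infinity first, and the bounds of Theorems \ref{th:CS}--\ref{th:any} then hold for every $m$. We do not treat joint limits in $m$ and $n$, or the power of step-down procedures.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:notation} collects some notation and proves Proposition \ref{prop:limit}. The other results are then proved in the order in which they were stated.

\subsection{Additional notation and proof of Proposition \ref{prop:limit}}\label{sec:notation}

Let $\xi$ be standard normal, and let $\eta_0,\eta_1,\dots$ be the orthonormal Hermite polynomials. Then $\eta_k'=\sqrt k\,\eta_{k-1}$, and $E\{\eta_k(\xi)\eta_{k'}(\xi')\}=\rho^k1\{k=k'\}$ for a standard bivariate normal pair with correlation $\rho$.

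Let $\Gamma_m(r)$ be the $m\times m$ correlation matrix whose off-diagonal entries equal $r\in[0,1)$. A normal vector with this covariance has coordinates $\sqrt r\,N_0+\sqrt{1-r}\,N_j$, with independent standard normal $N_j$. Since $\max_{j\le m}|N_j|/\sqrt{2\log m}\to1$ in probability,
\begin{equation}\label{eq:equi}
q\{\Gamma_m(r)\}\sim\sqrt{2(1-r)\log m}\qquad\text{as }m\to\infty.
\end{equation}
Adding one further coordinate does not affect this relation.

\begin{proof}[Proof of Proposition \ref{prop:limit}]
We first show that, in probability,
\begin{equation}\label{eq:scores}
n^{-1}\sum_i\{s_{ij}-\psi_j^{\ta}(Z_j^{(i)})\}^2\to0.
\end{equation}
For the $t$-test this follows from the law of large numbers and $\Delta\to0$. For a rank test, the Glivenko--Cantelli theorem and the uniform continuity of $F_j$ give $\max_i|R_{ij}/(n+1)-F_j(Z_j^{(i)})|\to0$. The truncation $J_L$ of $J$ at $\pm L$ is uniformly continuous, so the same holds after applying $J_L$ to both terms. The averages of $(J-J_L)^2$ over the points $i/(n+1)$ and over the points $F_j(Z_j^{(i)})$ both tend to $\int(J-J_L)^2$, by monotonicity of $J$ and by the law of large numbers. This integral vanishes as $L\to\infty$. The rank scores are centered by symmetry and their scaling constant tends to $1$. This proves (\ref{eq:scores}).

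It follows that $n^{-1}\sum_is_{ij}s_{il}\to\Sigma_{jl}^{\ta}$ and $\max_i|s_{ij}|/\sqrt n\to0$ in probability. Along any subsequence where these limits hold almost surely, the permutation central limit theorem \cite{Hajek} and the Cram\'er--Wold device show that the permutation distribution of $(T_1,\dots,T_m)$ tends to $N(0,\Sigma^{\ta})$. The distribution function of $\|U\|_\infty$ is continuous and strictly increasing on $[0,\infty)$, so $\hat q\to q(\Sigma^{\ta})$. By exchangeability, the true distribution of $(T_j)_{j\in I}$ is the expectation of its permutation distribution. This gives the limit for the oracle.

The limit of a single $T_j$ is the classical one. For the $t$-test it follows from the central limit theorem. For rank tests it follows from H\'ajek's projection and Le Cam's third lemma \cite[Chapters 6, 7 and 13]{vdV}. The limiting mean is $-\theta_j\int\psi_j^{\ta}f_j'$, which is finite under (M) and equals $\theta_je_j^{\ta}$ after integration by parts.
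\end{proof}

\subsection{Proof of Theorem \ref{th:CS}}

Under (G), $\psi_j^{\tN}(Z_j)=\xi_j$, so $\Sigma^{\tN}=\Sigma$. For any test $\ta$, expand $\psi_j^{\ta}(Z_j)=\sum_{k\ge1}h_{jk}\eta_k(\xi_j)$, where $\sum_kh_{jk}^2=1$. Then
\[
\Sigma^{\ta}_{jl}=\rho_{jl}C_{jl},\qquad C_{jl}=\sum_{k\ge1}h_{jk}h_{lk}\rho_{jl}^{k-1},
\]
with $0^0=1$. The matrix $C$ has unit diagonal, and it is positive semidefinite by the Schur product theorem. Lemma \ref{lem:had} gives $q(\Sigma^{\tN})\le q(\Sigma^{\ta})$. Hence $D(\tN,\tS)\ge1$, and the theorem follows from (\ref{eq:classical}). \qed

\begin{lemma}\label{lem:had}
Let $\Sigma$ and $C$ be correlation matrices, with entrywise product $\Sigma\circ C$. If $U\sim N(0,\Sigma)$ and $V\sim N(0,\Sigma\circ C)$, then $P(\|V\|_\infty\le c)\le P(\|U\|_\infty\le c)$ for all $c>0$.
\end{lemma}

\begin{proof}
We adapt the rotation argument of \cite{NT,Milman}. Let $\mathcal V_L$ consist of the even functions $v\in C^2(\R)$ such that $v(0)=0$, $0\le v''\le L$ and $v''$ is $L$-Lipschitz. By the Arzel\`a--Ascoli theorem, this class is compact under locally uniform convergence. For $\mathbf v=(v_1,\dots,v_m)\in\mathcal V_L^m$, put $G_{\mathbf v}(x)=\exp\{-\sum_jv_j(x_j)\}$. The ratio $EG_{\mathbf v}(V)/EG_{\mathbf v}(U)$ is continuous by bounded convergence. Let $\gamma$ be its maximum, let $\mathbf v$ be a maximizer, and define
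\[
\Psi(x,x')=G_{\mathbf v}\Bigl(\frac{x+x'}{\sqrt2}\Bigr)G_{\mathbf v}\Bigl(\frac{x-x'}{\sqrt2}\Bigr).
\]
Since $G_{\mathbf v}$ is even, $\Psi$ is symmetric in its two arguments. For each $x'$, the functions
\[
u\mapsto v_j\Bigl(\frac{u+x_j'}{\sqrt2}\Bigr)+v_j\Bigl(\frac{u-x_j'}{\sqrt2}\Bigr)-2v_j\Bigl(\frac{x_j'}{\sqrt2}\Bigr)
\]
belong to $\mathcal V_L$. The continuous function $\delta(x')=\gamma E\Psi(U,x')-E\Psi(V,x')$ is therefore nonnegative.

Let $U',V'$ be copies of $U,V$, with all four vectors independent. By the symmetry of $\Psi$ and the rotation invariance of two independent copies of a centered normal vector,
\begin{align*}
E\delta(V')+\gamma E\delta(U')&=\gamma^2E\Psi(U,U')-E\Psi(V,V')\\
&=\gamma^2\{EG_{\mathbf v}(U)\}^2-\{EG_{\mathbf v}(V)\}^2=0.
\end{align*}
The origin lies in the support of $V'$, so $\delta(0)=0$. This says that $2\mathbf v(\cdot/\sqrt2)$ is also a maximizer. By iteration, so is $2^k\mathbf v(2^{-k/2}\,\cdot)$, and so is its limit as $k\to\infty$. The limit has components $\lambda_ju^2/2$, where $\lambda_j=v_j''(0)$.

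Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $M=\mathrm{Id}+\Lambda^{1/2}\Sigma\Lambda^{1/2}$. Evaluating the two Gaussian integrals gives $\gamma^2=\det M/\det(M\circ C)$. Oppenheim's inequality \cite{Oppenheim} states that $\det(M\circ C)\ge\det M\prod_jC_{jj}$ for positive semidefinite $M$ and $C$. Thus $\gamma\le1$ for every $L$.

Finally, let $v_0$ be the even function with $v_0(0)=0$ and $v_0''(u)=\min\{(|u|-c)_+,1\}$. Take all $v_j=Lv_0\in\mathcal V_L$. As $L\to\infty$, $G_{\mathbf v}$ decreases to the indicator of $[-c,c]^m$.
\end{proof}

\subsection{Proof of Theorem \ref{th:HL}}\label{sec:proofHL}

We use two lemmas, proved below. Lemma \ref{lem:quant} turns pairwise inequalities into a bound on the dependence factor. Lemma \ref{lem:key} supplies the sharp pairwise inequality for part (ii).

\medskip\noindent\emph{Lower bounds.}
Under (G), $\Sigma^{\tW}_{jl}=K(\rho_{jl})$. The function $K$ is odd and has nonnegative Taylor coefficients. It satisfies $K(1)=1$ and
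\[
\kappa_0^2:=K'(1)=2\sqrt3/\pi=1.1026\ldots.
\]
Hence $1\pm K(\rho)\le\kappa_0^2(1\pm\rho)$ on $[-1,1]$. Lemma \ref{lem:quant} and Theorem \ref{th:CS} give
\[
D(\tW,\tS)=D(\tW,\tN)D(\tN,\tS)\ge\kappa_0^{-2}.
\]
Multiplying by $3/\pi$ or by $108/125$ gives the lower bounds in (i) and (iii).

In (ii) we may assume, by scale invariance, that all margins equal one distribution $F$ with variance $1$. Write $F^{-1}\circ\Phi=\sum_{k\ge1}g_k\eta_k$. For $\epsilon=\pm1$, Lemma \ref{lem:key} at the point $\epsilon\rho_{jl}$ gives
\[
1-\epsilon\Sigma^{\tS}_{jl}=\sum_{k\ge1}g_k^2(1-\epsilon\rho_{jl}^k)
\ge\sum_{k\text{ odd}}g_k^2\{1-(\epsilon\rho_{jl})^k\}
\ge\frac{9}{5\sqrt5}\,\frac{1-\epsilon\Sigma_{jl}^{\tW}}{(e^{\tW})^2}.
\]
By Lemma \ref{lem:quant}, $\ARE(\tW,\tS)=(e^{\tW})^2D(\tW,\tS)\ge9/(5\sqrt5)$.

\medskip\noindent\emph{Sharpness.}
Take $\Sigma=\Gamma_m(\rho)$. For normal margins, (\ref{eq:equi}) gives the first limit in (\ref{eq:curves}). As $\rho\to1$, it tends to $3/(\pi\kappa_0^2)=\sqrt3/2$. For (iii), add an independent coordinate whose classical efficiency is close to $108/125$, and let $j$ be its index.

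For (ii), let $Z_j=g(\xi_j)$ with $g(x)=\Phi(x/\sqrt3)-1/2$. The marginal density satisfies $f\{g(x)\}=\sqrt3\,e^{-x^2/3}$. It is unimodal and vanishes at the ends of its support. Its Fisher information is a multiple of $E(\xi^2e^{\xi^2/3})<\infty$, so (M) holds. Moreover,
\[
\int f^2=\sqrt3\,Ee^{-\xi^2/3}=\frac3{\sqrt5},\qquad
E(Z_jZ_l)=\frac1{2\pi}\arcsin\frac{\rho_{jl}}4.
\]
The second identity is Sheppard's orthant formula for the variables $\xi_j-\sqrt3N$ and $\xi_l-\sqrt3N'$, with $N,N'$ independent standard normal. Now (\ref{eq:equi}) gives the second limit in (\ref{eq:curves}). As $\rho\to1$, it tends to
\[
\frac{54}{5\pi}\cdot\frac1{\sqrt{15}}\cdot\frac1{\kappa_0^2}=\frac9{5\sqrt5}.
\]
This completes the proof. \qed

\begin{lemma}\label{lem:quant}
Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:pair}
1-\epsilon\Sigma^{\ta}_{jl}\le\kappa^2(1-\epsilon\Sigma^{\tb}_{jl})\qquad\text{for all }j,l\text{ and }\epsilon=\pm1.
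\end{equation}
Then $q(\Sigma^{\ta})\le\kappa\,q(\Sigma^{\tb})$ and $D(\ta,\tb)\ge\kappa^{-2}$.
\end{lemma}

\begin{proof}
This is a quantile version of the Sudakov--Fernique inequality. The case $j=l$, $\epsilon=-1$ shows that $\kappa\ge1$. Since $z_\beta\ge0$, the second claim follows from the first.

Let $V\sim N(0,\Sigma^{\ta})$ and $U\sim N(0,\Sigma^{\tb})$. Put $\tau=\sqrt{\kappa^2-1}$, and let $N$ be standard normal and independent of $V$. The families $\{\pm V_j+\tau N\}$ and $\{\pm\kappa U_j\}$ have equal variances. By (\ref{eq:pair}), each covariance in the first is at least the corresponding one in the second. Slepian's inequality \cite{Slepian} says that the first then has the stochastically smaller maximum:
\begin{equation}\label{eq:slepian}
P(\kappa\|U\|_\infty\le x)\le P(\|V\|_\infty+\tau N\le x),\qquad x\in\R.
\end{equation}

Let $G$ be the distribution function of $\|V\|_\infty$. By Ehrhard's inequality \cite{Ehrhard}, $\Phi^{-1}\circ G$ is concave on $(0,\infty)$. At $x=q(\Sigma^{\ta})$ it takes the value $a=\Phi^{-1}(1-\alpha)\ge0$. A supporting line there gives a number $b$ with $G(x+u)\le\Phi(a+bu)$ for all real $u$. Hence
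\[
P(\|V\|_\infty+\tau N\le x)\le E\Phi(a-b\tau N)=\Phi\Bigl(\frac a{\sqrt{1+b^2\tau^2}}\Bigr)\le1-\alpha.
\]
Together with (\ref{eq:slepian}), this gives $x/\kappa\le q(\Sigma^{\tb})$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $F$ satisfy \textup{(M)}, and write $g=F^{-1}\circ\Phi=\sum_{k\ge1}g_k\eta_k$. For all $\rho\in[-1,1]$,
\[
12\Bigl(\int f^2\Bigr)^2\sum_{k\text{ odd}}g_k^2(1-\rho^k)\ge\frac9{5\sqrt5}\{1-K(\rho)\}.
\]
\end{lemma}

\begin{proof}
We may assume $\rho<1$. Denote the sum over odd $k$ by $S(\rho)$, and put
\[
b(x)=e^{-x^2/6},\qquad w=b\varphi,\qquad \ell(x)=xb(x)-b'(x).
\]
Then $\ell$ is odd and bounded, and $\ell\varphi=-w'$. We bound $\mu=E\{g(\xi)\ell(\xi)\}$ from both sides.

\smallskip\noindent\emph{Step 1: a lower bound.}
We have $E[\ell(\xi)1\{\xi>x\}]=w(x)$ and $E\ell(\xi)=0$. Writing $g(\xi)=\int[1\{g(\xi)>z\}-1\{0>z\}]\,dz$ and using Fubini's theorem, we get $\mu=\int w[\Phi^{-1}\{F(z)\}]\,dz$, where the integral is over $\{0<F<1\}$. In the spirit of the elementary proofs of (\ref{eq:classical}) in \cite{GW}, the Cauchy--Schwarz inequality gives
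\[
\mu\int f^2\ge\Bigl(\int w[\Phi^{-1}\{F(z)\}]^{1/2}f(z)\,dz\Bigr)^2
=\bigl\{Ew(\xi)^{1/2}\bigr\}^2=\frac{3}{5\sqrt{2\pi}}.
\]
Therefore
\begin{equation}\label{eq:lower}
12\Bigl(\int f^2\Bigr)^2\mu^2\ge\frac{54}{25\pi}.
\end{equation}

\smallskip\noindent\emph{Step 2: an upper bound.}
Write $b=\sum_ib_i\eta_i$, where only even $i$ occur. Integration by parts gives $E\{\ell(\xi)\eta_k(\xi)\}=\sqrt k\,b_{k-1}$. For a standard normal pair with correlation $r$,
\[
\sum_ib_i^2r^i=E\{b(\xi)b(\xi')\}=3(16-r^2)^{-1/2}.
\]
So the numbers $p_k=\sqrt{5/3}\,b_{k-1}^2$, $k$ odd, satisfy $\sum p_kr^{k-1}=\sqrt{15}\,(16-r^2)^{-1/2}$. In particular,
\begin{equation}\label{eq:p}
\sum p_k=1,\quad\sum kp_k=\frac{16}{15},\quad
p_1=\frac{\sqrt{15}}4,\quad p_3=\frac{p_1}{32},\quad p_5=\frac{3p_1}{2048}.
\end{equation}
Define
\[
A(\rho)=\sum_{k\text{ odd}}p_k\frac{k(1-\rho)}{1-\rho^k},\qquad
Q(\rho)=\frac{1-K(\rho)}{1-\rho}.
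\]
Since $\mu=\sum_{k\text{ odd}}g_k\sqrt k\,b_{k-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\mu^2\le S(\rho)\sum_{k\text{ odd}}\frac{kb_{k-1}^2}{1-\rho^k}
=\sqrt{\frac35}\,\frac{S(\rho)}{1-K(\rho)}\,A(\rho)Q(\rho).
\end{equation}
Note that $54/(25\pi)$ divided by $\sqrt{3/5}\,\kappa_0^2$ equals $9/(5\sqrt5)$. By (\ref{eq:lower}) and (\ref{eq:upper}), it remains to show that
\begin{equation}\label{eq:AQ}
A(\rho)Q(\rho)\le\kappa_0^2.
\end{equation}

\smallskip\noindent\emph{Step 3: proof of \textup{(\ref{eq:AQ})} for $0\le\rho<1$.}
We have
\[
\frac{k(1-\rho)}{1-\rho^k}=k(1-\rho)+\frac{k\rho^k}{1+\rho+\dots+\rho^{k-1}}\le k(1-\rho)+\rho.
\]
By (\ref{eq:p}), $A(\rho)\le1+(1-\rho)/15$. The function $Q$ is a mixture of the polynomials $1+\rho+\dots+\rho^{k-1}$, with the Taylor coefficients of $K$ as weights. It is thus convex on $[0,1]$, with $Q(0)=1$ and $Q(1-)=\kappa_0^2$. Consequently,
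\[
Q(\rho)\le\kappa_0^2\{1-(1-\kappa_0^{-2})(1-\rho)\}.
\]
Since $1-\kappa_0^{-2}>0.09>1/15$, the product of the two bounds is at most $\kappa_0^2$.

\smallskip\noindent\emph{Step 4: proof of \textup{(\ref{eq:AQ})} for $\rho=-x$, $0<x\le1$.}
By convexity $K(x)\le x$, so $Q(-x)\le1$. The ratio $(1+x)/(1+x^k)$ equals $1$ for $k=1$ and is at most $2$ for all $k$. For $k=3$ it is $1/(1-x+x^2)\le4/3$. For $k=5$ it is at most $3/2$, because the minimum of $1-2x+3x^5$ on $[0,1]$ is $1-\frac85(2/15)^{1/4}>0$. By (\ref{eq:p}),
\[
A(-x)\le p_1+4p_3+\frac{15}2p_5+2\sum_{k\ge7}kp_k
=\frac{32}{15}-p_1-2p_3-\frac52p_5<1.102<\kappa_0^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:any}}

Let $\kappa$ be the supremum of $(\psi^{\ta})'/(\psi^{\tb})'$ on $\{0<F<1\}$. Both derivatives are continuous and positive there. To prove (\ref{eq:any}), we must show that $\inf D(\ta,\tb)=\kappa^{-2}$.

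For the lower bound we may assume $\kappa<\infty$. Then $u=\psi^{\ta}$ and $v=\kappa\psi^{\tb}-\psi^{\ta}$ are both nondecreasing. Write $u_j=u(Z_j)$ and $v_j=v(Z_j)$, and let $\epsilon=\pm1$. Since $J(1-\cdot)=-J$, the variable $\epsilon u_j$ has the same distribution as $u_l$. Among pairs with given margins, the expected product is largest for a comonotone pair. Hence $E(\epsilon u_jv_l)\le E(u_lv_l)$, and likewise with $j$ and $l$ exchanged. Adding these gives $E\{(u_j-\epsilon u_l)(v_j-\epsilon v_l)\}\ge0$, and so
\[
2\kappa^2(1-\epsilon\Sigma_{jl}^{\tb})=E\{(u_j-\epsilon u_l)+(v_j-\epsilon v_l)\}^2
\ge E(u_j-\epsilon u_l)^2=2(1-\epsilon\Sigma^{\ta}_{jl}).
\]
Lemma \ref{lem:quant} yields $D(\ta,\tb)\ge\kappa^{-2}$.

For the upper bound, let $L$ be a compact interval of positive length in $\{0<F<1\}$, and draw $Z_0\sim F$. If $Z_0\notin L$, set $Z_1=\dots=Z_m=Z_0$. If $Z_0\in L$, draw $Z_1,\dots,Z_m$ independently from $F$ conditioned on $L$. All margins equal $F$, and $\Sigma^{\ta}=\Gamma_m(r^{\ta})$, where
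\[
1-r^{\ta}=P(Z_0\in L)\Var\{\psi^{\ta}(Z_0)\mid Z_0\in L\}\in(0,1].
\]
The same holds for $\tb$. By (\ref{eq:equi}),
\[
D(\ta,\tb)\to\frac{\Var\{\psi^{\tb}(Z_0)\mid Z_0\in L\}}{\Var\{\psi^{\ta}(Z_0)\mid Z_0\in L\}}\qquad\text{as }m\to\infty.
\]
A variance is half the mean squared difference of two independent copies. By the mean value theorem, the last ratio therefore tends to $\{(\psi^{\tb})'(z)/(\psi^{\ta})'(z)\}^2$ as $L$ shrinks to a point $z$. This proves (\ref{eq:any}).

Finally, $e^{\ta}\le\kappa e^{\tb}$, with equality only if $(\psi^{\ta})'=\kappa(\psi^{\tb})'$ on $\{0<F<1\}$. Both functions have mean $0$ and variance $1$ under $F$, so equality forces $\psi^{\ta}=\psi^{\tb}$. \qed

\subsection{Proof of Proposition \ref{prop:two}}

Choose a smooth function $u$ of compact support with $c=E\{u(\xi)\chi(\xi)\}\ne0$. Put $Z_j=\xi_j+\varepsilon\{u(\xi_j)-Eu(\xi)\}$. For small $|\varepsilon|$ this is an increasing transformation, and (M) holds. We have
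\begin{align*}
e^{\tN}&=E\bigl[\{1+\varepsilon u'(\xi)\}^{-1}\bigr]=1-\varepsilon Eu'(\xi)+O(\varepsilon^2),\\
\sigma^2&=1+2\varepsilon E\{\xi u(\xi)\}+O(\varepsilon^2).
\end{align*}
Since $E\{\xi u(\xi)\}=Eu'(\xi)$, the classical efficiency $\sigma^2(e^{\tN})^2$ is $1+O(\varepsilon^2)$. On the other hand,
\[
\Sigma^{\tN}_{12}=r,\qquad\Sigma^{\tS}_{12}=r+c\varepsilon+O(\varepsilon^2).
\]
Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. The identity $\partial_r\varphi_r=\partial_1\partial_2\varphi_r$ shows that the probability of $[-x,x]^2$, $x>0$, has $r$-derivative $2\{\varphi_r(x,x)-\varphi_r(x,-x)\}$. This is nonzero because $r\ne0$. By the implicit function theorem, $q$ is a smooth function of the correlation with nonzero derivative at $r$. Thus $\ARE(\tN,\tS)=1+c'\varepsilon+O(\varepsilon^2)$ with $c'\ne0$. A small $\varepsilon$ of the opposite sign to $c'$ gives the claim. \qed

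\subsection{Proof of Theorem \ref{th:block}}

For any test $\ta$, the union bound gives $q(\Sigma^{\ta})\le\sqrt{2\log(2m/\alpha)}$. Keeping one coordinate from each block gives $q(\Sigma^{\tS})\ge\{1+o(1)\}\sqrt{2\log B_m}$. Under (B) we have $m=o(B_m^{3/2})$, so $\liminf D(\ta,\tS)\ge2/3$. The lower bounds follow from (\ref{eq:classical}).

For sharpness, let $Z_1$ form a block by itself. Take it normal for $\ta=\tN$. For $\ta=\tW$, take margins whose classical efficiency tends to $108/125$. For large $m$, divide the remaining coordinates into independent blocks of size $\lfloor m^{1/3}/\log m\rfloor$, the last one possibly smaller. Then (B) holds, and $\log B_m/\log m\to2/3$.

Let $\varepsilon=1/m$. With probability $1-\varepsilon$, the coordinates in one of these blocks are independent standard normal. On the complementary event $O$, they all equal a single $N(0,\varepsilon^{-2})$ variable. The margins are symmetric and satisfy (M). For $j\ne l$ in the same block,
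\[
\Sigma^{\tS}_{jl}=\frac{\varepsilon^{-1}}{1-\varepsilon+\varepsilon^{-1}}\to1,\qquad
\Sigma^{\ta}_{jl}=E\bigl[J\{F_j(Z_j)\}^2\,1_O\bigr]\to0.
\]
The second limit holds because $F_j(Z_j)$ is uniform, $J^2$ is integrable and $P(O)\to0$.

A standardized normal vector with correlation $r$ inside independent blocks has coordinates $\sqrt r\,N_{b(j)}+\sqrt{1-r}\,N_j'$. Here $b(j)$ is the block of $j$, and all $N_b,N_j'$ are independent standard normal. The triangle inequality for $\|\cdot\|_\infty$ now shows that $q(\Sigma^{\tS})\sim\sqrt{2\log B_m}$ and $q(\Sigma^{\ta})\sim\sqrt{2\log m}$. Hence $D(\ta,\tS)\to2/3$. \qed

\end{document}
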